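# On the Convergence of Relaxed Greedy Randomized Methods for Factorized Linear Systems: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liu stated an expected error bound for the GRK($\omega$)-GRK($\alpha$) and GRGS($\omega$)-GRK($\alpha$) methods for a factorized system $UV\beta=y$, where $U$ has full column rank, $V$ has full row rank, $\omega\in(0,2)$ and $\alpha\in[1,3/2)$. We show that this bound is false for both methods, already at $\omega=\alpha=1$. We then give a short proof of a corrected theorem under the original hypotheses. The published inequality becomes true, for every run and not only in expectation, once one coefficient is replaced by a constant depending on $U$, $V$, $\omega$ and $\alpha$. An explicit coefficient suffices if the second term of the bound carries the larger of the two convergence factors.

*Key words and phrases.* factorized linear systems, greedy randomized Kaczmarz, greedy randomized Gauss–Seidel, deterministic convergence, counterexample.

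## 1. Introduction

This paper concerns the factorized linear system

$$UV\beta=y,\qquad U\in\mathbb R^{m\times k},\quad V\in\mathbb R^{k\times n},\tag{1.1}$$

where, throughout, $k<m,n$ and both factors have rank $k$. Ma, Needell and Ramdas [8] avoid forming $UV$ by alternating between one randomized step for $Ux=y$ and one for $Vb=x$. Liu and Liu [7] use the same scheme with relaxed steps of the greedy randomized Kaczmarz (GRK) and greedy randomized Gauss–Seidel (GRGS) methods of Bai and Wu [1, 2]. Their main result [7, Theorem 3.2] is the error bound restated as (2.4) below.

### 1.1. Motivation and contribution

Our aim is a simpler proof of that result. **The result cannot be proved as printed, because it is false.** Section 4 refutes each of its two inequalities, using matrices with at most four rows and columns.

We prove two repaired versions. Both cover all systems and parameters allowed in [7, Theorem 3.2], and both hold for every run. Theorem 3.2 is explicit and changes the coefficient and the convergence factor in the second term of (2.4). Corollary 3.3 changes only the coefficient. Our explicit coefficient exceeds the published one unless $\alpha$ is close to $3/2$, and we do not claim that it is sharp.

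The argument of [7] compares each iterate with an auxiliary iterate for the exact right-hand side and then takes nested conditional expectations. We need neither device. We work with the residual that the algorithm actually selects, which controls both the progress of a step and the current error.

Several ingredients are known. Su, Han, Zeng and Xie [9] observed that GRK contracts deterministically. Haddock and Needell [6, Lemma 1 and Corollary 1] expanded the error in terms of the selected residual for Motzkin's method with a fixed noisy right-hand side; this is the closest precedent for Lemma 3.4. The gain from a vanishing residual entry, used in Lemma 3.5, is due to Bai and Wu [1]. Du [4] used Young's inequality with a free parameter for non-greedy interlaced methods. See [3] for a survey of randomized Kaczmarz methods.

### 1.2. Notations

We write $A^{(i)}$, $A_{(j)}$, $\mathcal R(A)$, $\|A\|_F$ and $\sigma_{\min}(A)$ for row $i$, column $j$, the range, the Frobenius norm and the least nonzero singular value of a matrix $A$. A vector $r$ has entries $r^{(i)}$ and Euclidean norm $\|r\|$.

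Let $x_*$ be the least-squares solution of $Ux=y$, let $b_*$ be the least-norm solution of $Vb=x_*$, and let $\beta_*$ be the least-norm least-squares solution of (1.1).

### 1.3. Paper outline

Section 2 recalls the methods and the published bound. Section 3 proves the corrected theorem, and Section 4 contains the counterexamples. Section 5 records what remains open.

## 2. The GRK($\omega$)-GRK($\alpha$) and GRGS($\omega$)-GRK($\alpha$) methods for factorized linear system (1.1)

### 2.1. Relaxed greedy steps

Given a consistent system $Az=f$ and a point $z$, put $r=f-Az$ and $M=\max_i|r^{(i)}|/\|A^{(i)}\|$, ignoring zero rows. Call row $i$ *admissible* if

$$\frac{|r^{(i)}|^2}{\|A^{(i)}\|^2}\ge\frac12\left(M^2+\frac{\|r\|^2}{\|A\|_F^2}\right).\tag{2.1}$$

A GRK($\omega$) step draws an admissible row with probability proportional to $|r^{(i)}|^2$ and returns

$$z^+=z+\omega\frac{r^{(i)}}{\|A^{(i)}\|^2}(A^{(i)})^T.$$

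If $r=0$, any row may be used and $z^+=z$. Since $\|r\|^2\le M^2\|A\|_F^2$, admissible rows exist, and each of them satisfies

$$\frac{|r^{(i)}|}{\|A^{(i)}\|}\ge\frac{\|r\|}{\|A\|_F}.\tag{2.2}$$

A GRGS($\omega$) step for $Ux=y$ draws an index $j$ by the same rule, with $A=U^T$ and $r=U^T(y-Ux)$. It then adds $\omega r^{(j)}/\|U_{(j)}\|^2$ to $x^{(j)}$.

### 2.2. The interlaced methods and the published bound

**Method 2.1** ([7, Methods 3.3 and 3.4]). Start from $x_0=0$ and $b_0=0$. For $t=0,1,2,\dots$:

1. Obtain $x_{t+1}$ from $x_t$ by one step for $Ux=y$, using GRK($\omega$) if (1.1) is consistent and GRGS($\omega$) otherwise.
2. Obtain $b_{t+1}$ from $b_t$ by one GRK($\alpha$) step for $Vb=x_{t+1}$.

Define

$$\mu=\frac{\sigma_{\min}^2(V)}{\|V\|_F^2},\qquad \gamma=\min_i\|V^{(i)}\|^2,\qquad \zeta=1-(3\alpha-2\alpha^2)\mu,$$

$$\xi(\omega,A)=1-\omega(2-\omega)\frac{\sigma_{\min}^2(A)}{\|A\|_F^2},\qquad \xi=\xi(\omega,U).$$

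Let $R=\|x_*\|$ in the consistent case and $R=\|Ux_*\|/\sigma_{\min}(U)$ in the inconsistent case. In this notation, [7, Theorem 3.2] asserts for $\omega\in(0,2)$ and $\alpha\in[1,3/2)$ that

$$b_*=\beta_*\tag{2.3}$$

and that, for $t\ge1$,

$$\mathbb E\|b_t-b_*\|^2\le\zeta^t\|b_*\|^2+\frac{2\alpha-1}{3-2\alpha}\,\frac{R^2}{\gamma\mu}\,\xi^t.\tag{2.4}$$

The published proof of (2.4) has two errors. First, [7, Lemma 3.5] computes the selection probabilities from $x_*-Vb_t$, whereas the method selects from $x_{t+1}-Vb_t$. Second, the final recursion produces $\sum_h\zeta^h\xi^{t-h}$, and this is replaced by the generally smaller quantity $\xi^t\sum_h\zeta^h$. For comparison, the bound for the non-greedy method in the revised arXiv version of [8, Theorem 1] contains the larger of its two convergence factors.

## 3. Convergence of the methods for factorized linear system (1.1)

### 3.1. Relaxed GRK and GRGS methods

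The first assertion below is known [9, Remark 3.3]. We include its proof for completeness.

**Theorem 3.1.** *Let $\omega\in(0,2)$, let $Az=f$ be consistent with least-norm solution $z_*$, and let $z\in\mathcal R(A^T)$. Every GRK($\omega$) step satisfies*

$$\|z^+-z_*\|^2\le\xi(\omega,A)\|z-z_*\|^2.$$

*Consequently, every run of Method 2.1 satisfies*

$$\|x_t-x_*\|^2\le\xi^tR^2.\tag{3.1}$$

*Proof.* We have $r=-A(z-z_*)$ and $z-z_*\in\mathcal R(A^T)$, so $\|r\|\ge\sigma_{\min}(A)\|z-z_*\|$. Expanding the square and using (2.2) gives

$$\|z^+-z_*\|^2=\|z-z_*\|^2-\omega(2-\omega)\frac{|r^{(i)}|^2}{\|A^{(i)}\|^2}\le\xi(\omega,A)\|z-z_*\|^2.$$

Taking $A=U$ proves (3.1) in the consistent case.

In the inconsistent case we use the standard correspondence between coordinate descent and Kaczmarz steps (cf. [5]). Put $w_t=U(x_t-x_*)\in\mathcal R(U)$. The normal equations give $U^T(y-Ux_t)=-U^Tw_t$, so $w_t\mapsto w_{t+1}$ is a GRK($\omega$) step for $U^Tw=0$. Hence

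$$\sigma_{\min}^2(U)\|x_t-x_*\|^2\le\|w_t\|^2\le\xi^t\|Ux_*\|^2.\qquad\square$$

### 3.2. The interlaced methods

**Theorem 3.2.** *Let $U$ and $V$ have rank $k<m,n$, and let $\omega\in(0,2)$ and $\alpha\in[1,3/2)$. Put*

$$g=\begin{cases}\alpha(\alpha-1)&\text{if }\alpha>1,\\[2pt] \gamma/(2\|V\|_F^2)&\text{if }\alpha=1.\end{cases}$$

*Then $b_*=\beta_*$. In both the consistent and the inconsistent case, every run of Method 2.1 satisfies*

$$\|b_t-b_*\|^2\le\zeta^t\|b_*\|^2+\frac{60}{g^2}\,\frac{R^2}{\gamma\mu}\,\max\{\xi,\zeta\}^t,\qquad t\ge1.\tag{3.2}$$

**Corollary 3.3.** *Under the same hypotheses, there is a constant $C=C(U,V,\omega,\alpha)$ such that, for every $y$ and every run,*

$$\|b_t-b_*\|^2\le\zeta^t\|b_*\|^2+C\,\frac{R^2}{\gamma\mu}\,\xi^t,\qquad t\ge1.\tag{3.3}$$

The proof rests on two estimates for a single step. Write $e_t=b_t-b_*$ and $d_t=x_t-x_*$. Fix $t\ge0$. The residual from which the method selects a row of $V$ is

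$$r=x_{t+1}-Vb_t=d_{t+1}-Ve_t.$$

Let $j$ be the selected row, and set

$$\kappa=\alpha(2-\alpha),\qquad a=\frac{|r^{(j)}|}{\|V^{(j)}\|},\qquad D=\frac{\xi^{t/2}R}{\sqrt\gamma},\qquad u=a+2D.$$

By (3.1), both $\|d_t\|$ and $\|d_{t+1}\|$ are at most $\sqrt\gamma\,D$.

**Lemma 3.4.** *For $\alpha\in(0,2)$ and $\varepsilon>0$,*

$$\|e_{t+1}\|^2\le\|e_t\|^2-(\kappa-\varepsilon)u^2+\frac{10}{\varepsilon}D^2.$$

*Proof.* Expand the update, using $V^{(j)}e_t=d_{t+1}^{(j)}-r^{(j)}$:

$$\|e_{t+1}\|^2-\|e_t\|^2=-\kappa a^2+2\alpha\frac{r^{(j)}d_{t+1}^{(j)}}{\|V^{(j)}\|^2}\le-\kappa a^2+2\alpha aD.$$

Since $a^2\ge u^2-4uD$ and $a\le u$, this is at most $-\kappa u^2+2(2\kappa+\alpha)uD$. Finally, $2\kappa+\alpha=5\alpha-2\alpha^2\le25/8<\sqrt{10}$, and $2\sqrt{10}\,uD\le\varepsilon u^2+10D^2/\varepsilon$. $\square$

**Lemma 3.5.** *For $\alpha\in(0,2)$ we have $u^2\ge\mu\|e_t\|^2$. If $\alpha=1$, then $u^2\ge(1+g)\mu\|e_t\|^2$.*

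*Proof.* Since $e_t\in\mathcal R(V^T)$, inequality (2.2) gives

$$\sqrt\mu\,\|e_t\|\le\frac{\|Ve_t\|}{\|V\|_F}\le\frac{\|r\|+\|d_{t+1}\|}{\|V\|_F}\le a+D\le u.$$

Now let $\alpha=1$. Then $V^{(l)}b_t=x_t^{(l)}$ for some $l$: take the row used in the preceding step, or any row if $t=0$. Form $r'$ from $r$ by setting entry $l$ to zero, and form $d'$ from $d_{t+1}$ by replacing entry $l$ with $d_t^{(l)}$. Then

$$Ve_t=d'-r',\qquad\|d'\|^2\le2\gamma D^2,\qquad\|r'\|^2\le(\|V\|_F^2-\gamma)M^2=(1-2g)\|V\|_F^2M^2.$$

The last inequality implies $M^2\ge(1+2g)\|r'\|^2/\|V\|_F^2$. Hence (2.1) yields $a^2\ge(1+g)\|r'\|^2/\|V\|_F^2$. As $g\le1/2$, we obtain

$$\sqrt{(1+g)\mu}\,\|e_t\|\le\sqrt{1+g}\,\frac{\|r'\|+\|d'\|}{\|V\|_F}\le a+\sqrt3\,D\le u.\qquad\square$$

*Proof of Theorem 3.2.* Since $U$ is injective and $V$ is surjective, $\beta$ minimizes $\|UV\beta-y\|$ exactly when $V\beta=x_*$. Thus $b_*=\beta_*$.

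If $k=\alpha=1$, then $Vb_t=x_t$ and $\|e_t\|^2=\|d_t\|^2/\gamma$, so (3.2) follows from (3.1). In all other cases, the number

$$q=\zeta-g\mu/2$$

is nonnegative. Indeed, $q\ge1-\kappa\mu\ge0$ if $\alpha>1$, while $\mu\le1/k\le1/2$ and $g\le1/2$ if $\alpha=1$.

Take $\varepsilon=g/3$. For $\alpha>1$ we have $\kappa=3\alpha-2\alpha^2+g$. For $\alpha=1$ we have $(1-g/3)(1+g)\ge1+g/2$. In either case Lemma 3.5 gives $(\kappa-\varepsilon)u^2\ge(1-q)\|e_t\|^2$, and Lemma 3.4 becomes

$$\|e_{t+1}\|^2\le q\|e_t\|^2+\frac{30R^2}{g\gamma}\xi^t.$$

By induction,

$$\|e_t\|^2\le q^t\|b_*\|^2+\frac{30R^2}{g\gamma}\sum_{h=0}^{t-1}q^{t-1-h}\xi^h.\tag{3.4}$$

With $\eta=\max\{\xi,\zeta\}$, the sum is at most $\eta^t/(\eta-q)\le2\eta^t/(g\mu)$. This proves (3.2). $\square$

*Proof of Corollary 3.3.* If $\xi\ge\zeta$, take $C=60/g^2$. If $\xi=0$, then $x_t=x_*$ for $t\ge1$, and Theorem 3.1 gives $\|e_t\|^2\le\xi(\alpha,V)^t\|b_*\|^2\le\zeta^t\|b_*\|^2$.

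Suppose that $0<\xi<\zeta$. The sum in (3.4) is at most $t\max\{q,\xi\}^{t-1}=o(\zeta^t)$, and $R\le\|U\|_F\|V\|_F\|b_*\|/\sigma_{\min}(U)$. So there is $t_0=t_0(U,V,\omega,\alpha)$ such that $\|e_t\|^2\le\zeta^t\|b_*\|^2$ for $t\ge t_0$. For $t<t_0$, (3.2) gives (3.3) with $C=60g^{-2}(\zeta/\xi)^{t_0}$. $\square$

*Remark 3.6.* Linear convergence alone needs only Theorem 3.1 and holds for all $\omega,\alpha\in(0,2)$. The least-norm solution of $Vb=x_{t+1}$ lies within $\|d_{t+1}\|/\sigma_{\min}(V)$ of $b_*$. Applying Theorem 3.1 to this system and using the triangle inequality twice gives

$$\|e_{t+1}\|\le\sqrt{\xi(\alpha,V)}\,\|e_t\|+\frac{2R}{\sigma_{\min}(V)}\,\xi^{(t+1)/2}.$$

The two lemmas serve to recover the form of (2.4).

*Remark 3.7.* The coefficient $60/g^2$ is large near $\alpha=1$. If $\xi\ge1-\kappa\mu/2$, an absolute constant suffices. Lemma 3.4 with $\varepsilon=\kappa/4$ and the first part of Lemma 3.5 give

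$$\|e_{t+1}\|^2\le\left(1-\tfrac34\kappa\mu\right)\|e_t\|^2+\frac{40R^2}{\kappa\gamma}\xi^t.$$

Summing as before, and using $\|b_*\|^2\le R^2/(\gamma\mu)$, yields (3.3) with $C=161/\kappa^2$. This is less than $287$ for $\alpha\in[1,3/2)$.

## 4. Counterexamples

In both examples $\omega=\alpha=1$ and $\|b_*\|=\gamma=1$. The right-hand side of (2.4) is therefore at most $1+R^2\xi^t/\mu$.

**Example 4.1** (consistent case). For an integer $N\ge10$, put $s=1/N$, $c=\sqrt{1-s^2}$, $L=N^3$ and $H=N^2/2$. Let

$$U=\begin{pmatrix}1&1&0\\1&-1&0\\0&0&1\\0&0&1\end{pmatrix},\qquad V=\begin{pmatrix}Ls&Lc&0&0\\0&1&0&0\\0&0&L&0\end{pmatrix},\qquad y=\begin{pmatrix}2H\\2H\\0\\0\end{pmatrix}.$$

Then $x_*=(2H,0,0)^T$ and $b_*=(1,0,0,0)^T$.

*First iteration.* With probability $1/2$, row 1 of $U$ is drawn and $x_1=(H,H,0)^T$. We follow this branch. The ratios $|r^{(i)}|/\|V^{(i)}\|$ are $H/L$, $H$ and $0$. Only row 2 of $V$ is admissible, so $b_1=(0,H,0,0)^T$.

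*Second iteration.* Only row 2 of $U$ has a nonzero residual, and so $x_t=x_*$ for all $t\ge2$. The residual for $V$ is

$$r=\big(-L(cH-s),\,-H,\,0\big)^T,\qquad 0.99H\le cH-s\le H.$$

Thus $M=H$ and $\|r\|^2/\|V\|_F^2\le(L^2+1)H^2/(2L^2+1)\le\frac23H^2$. The threshold in (2.1) is at most $\frac56H^2$, so rows 1 and 2 are admissible. Row 1 has the larger residual and is drawn with probability greater than $1/2$. In that event $e_2$ is the projection of $e_1=(-1,H,0,0)^T$ onto the line through $(c,-s,0,0)^T$, and

$$\|e_2\|=c+sH>N/2.$$

*Later iterations.* The residual vanishes in row 3 and in the row just used. Rows 2 and 1 therefore alternate, and each step multiplies $\|e_t\|$ by $c$. At $t=N^2$,

$$\mathbb E\|e_t\|^2\ge\frac14\cdot\frac{N^2}{4}\,(1-N^{-2})^{N^2-2}\ge\frac{N^2}{16}\exp(-1)>\frac{N^2}{44}.$$

*The published bound.* Since $U^TU=2I$, we have $\xi=2/3$. The leading $2\times2$ block of $V$ has determinant $Ls=R$ and squared Frobenius norm $L^2+1$, so $\sigma_{\min}^2(V)\ge R^2/(L^2+1)$. Hence $R^2/\mu\le(L^2+1)(2L^2+1)\le3N^{12}$, and (2.4) would give

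$$\mathbb E\|e_t\|^2\le1+3N^{12}(2/3)^{N^2}.$$

For $N=10$ and $t=100$, the expected squared error exceeds $2$, while the published bound is below $1.00001$.

**Example 4.2** (inconsistent case). For an integer $N\ge2$, put $p=1-N^{-2}$, $c=1-N^{-3}$ and $s=\sqrt{1-c^2}$. Let

$$U=\begin{pmatrix}1&-p\\0&\sqrt{1-p^2}\\0&0\end{pmatrix},\qquad V=\begin{pmatrix}1&0&0\\-c&s&0\end{pmatrix},\qquad y=U\begin{pmatrix}1\\-c\end{pmatrix}+\begin{pmatrix}0\\0\\1\end{pmatrix}.$$

Then $x_*=(1,-c)^T$ and $b_*=(1,0,0)^T$. Write $v_i=(V^{(i)})^T$, and let $j_t=1$ for odd $t$ and $j_t=2$ for even $t$.

*The iterates $x_t$.* The columns of $U$ are unit vectors with inner product $-p$, and $U^Ty=(1+pc,\,-p-c)^T$. Since $1+pc>p+c$, the first GRGS step uses column 1. Each step annihilates the selected entry of $U^T(y-Ux)$, so the columns alternate. The step producing $x_t$ sets $d_t^{(j_t)}=p\,d_{t-1}^{(j_{t-1})}$. As $d_0^{(2)}=c$, this gives $d_t^{(j_t)}=cp^t$.

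*The iterates $b_t$.* Passing from $x_{t-1}$ to $x_t$ leaves entry $j_{t-1}$ unchanged. By induction, $x_t-Vb_{t-1}$ vanishes in that entry, and $b_t$ is obtained using row $j_t$. Starting from $e_0=-v_1$, we get

$$e_t=\tau_tv_{j_t}+\tau_{t-1}v_{j_{t-1}}\quad(t\ge1),\qquad\tau_0=0.$$

The projection condition $v_{j_t}^Te_t=d_t^{(j_t)}$ reads $\tau_t=c\tau_{t-1}+cp^t$. Taking the component of $e_t$ orthogonal to $v_{j_{t-1}}$ gives

$$\|e_t\|\ge s\tau_t=s\sum_{h=1}^tc^{t+1-h}p^h\ge sc^t\,\frac{p(1-p^t)}{1-p}.$$

At $t=N^3$ we have $s^2\ge N^{-3}$, $c^t\ge1/4$ and $p(1-p^t)\ge1/2$. Therefore $\|e_t\|^2\ge N/64$.

*The published bound.* Here $\mu=1/(2N^3)$, $\sigma_{\min}^2(U)=N^{-2}$, $R^2\le4N^2$ and $\xi=1-1/(2N^2)$. So (2.4) would give

$$\|e_t\|^2\le1+8N^5\exp(-N/2).$$

For $N=100$, the squared error exceeds $1.5$, while the published bound is below $1+10^{-10}$.

*Remark 4.3.* In both families, any coefficient $C$ valid in (3.3) must grow faster than every power of $N$. The dimensions are fixed, and the condition numbers of $U$ and $V$ grow at most polynomially. Thus, at $\omega=\alpha=1$, the constant in Corollary 3.3 cannot be bounded by a polynomial in the dimensions and condition numbers. This is why the explicit bound (3.2) uses $\max\{\xi,\zeta\}$.

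## 5. Conclusion

The error bounds of [7, Theorem 3.2] fail as printed, but both methods converge linearly along every run. Under the original hypotheses, two one-step estimates give the explicit bound (3.2), and they restore the published inequality up to the value of one coefficient. Our counterexamples have $\xi<\zeta$. We have not determined whether the original coefficient $(2\alpha-1)/(3-2\alpha)$ is always valid when $\xi\ge\zeta$.
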